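# How Far Does the Posterior Travel? Path Variation in Online Bayesian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Bayesian samplers move particles to follow a posterior that changes as data arrive. Their dynamic regret bounds involve the path variation $V_T$, the total 2-Wasserstein distance travelled by the target, which is assumed to grow sublinearly. In this paper, we determine how large $V_T$ can be when the data come from the model. For a Gaussian prior and log-concave likelihoods, the expected sum of squared distances between consecutive posteriors is at most twice the prior variance. This holds for every horizon, dimension and adaptive choice of experiments, and the constant 2 is optimal. For general log-concave priors, a transport inequality along the heat flow gives the same bound up to a factor logarithmic in the dimension $d$. In both cases $\mathbb E V_T=O(\sqrt T)$. Without log-concave likelihoods, the sharp order is $d^{1/4}T^{3/4}$ times the prior standard deviation.

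## 1 Introduction

A Bayesian model that learns from a stream must revise its posterior after every batch of data. Particle methods do this by moving the samples they already hold. The difficulty of the task therefore depends on how far the posterior moves, and the natural measure of this movement is the Wasserstein distance $W_2$.

Yang, Liu and Zhang (2023) take this view in their analysis of Online Particle-based Variational Inference (OPVI). Their regret bound involves the cumulative gradient error and the path variation $V_T$ of the targets. They control the first by increasing the batch size. The second is a budget imposed by assumption, as is usual in online optimization.

Posteriors, however, are not chosen by an adversary. They form a martingale, and it is natural to ask whether Bayes' rule already enforces a budget. Information theory does not settle this. For a Gaussian prior with covariance $\Sigma$ and log-concave likelihoods, Talagrand's inequality bounds the expected squared movement by $2\|\Sigma\|_{\rm op}$ times the mutual information between parameter and data. That information diverges whenever the parameter is learned, and it can grow linearly in $T$.

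In this work, we show that the prior alone supplies a budget. Let $p_t$ be the posterior after $t$ batches, let $v$ be the trace of the prior covariance, and set
$$V_T=\sum_{t=1}^T W_2(p_{t-1},p_t),\qquad S_T=\sum_{t=1}^T W_2^2(p_{t-1},p_t).$$
We prove the following bounds, where $C$ is universal.

| Prior | Likelihoods | $\mathbb E S_T\le$ | $\mathbb E V_T\le$ | Tightness |
|---|---|---|---|---|
| Gaussian | log-concave | $2v$ | $\sqrt{2vT}$ | constant for $S_T$, order for $V_T$ |
| log-concave | log-concave | $Cv\log(ed)$ | $C\sqrt{vT\log(ed)}$ | up to the logarithm |
| log-concave | arbitrary | $Cv\sqrt{dT}$ | $C\sqrt v\,d^{1/4}T^{3/4}$ | order, for $T\ge d$ |

No smoothness, identifiability or independence is assumed. In the first row we also construct particles that are exact posterior samples at every time and whose own squared movement obeys the same bound.

## 2 Related Work

Path variation was introduced into online optimization by Zinkevich (2003), and its squared version by Zhang et al. (2017). In online sampling, Narayanan and Rakhlin (2017) work with bounded ratios of consecutive densities. Lee, Mangoubi and Vishnoi (2019) assume posterior concentration and a bounded drift of the mode, which they verify for logistic regression with a regular design.

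Wasserstein distances between successive posteriors have been proposed as a measure of learning (arXiv:2511.14996). Helin, Marzouk and Rojo-Garcia (2025) use the expected transport cost of one update as a design criterion, and compute it for linear Gaussian models. Dolera and Mainini (2020) prove Lipschitz dependence of the posterior on the data under regularity conditions. We know of no earlier bound on $\mathbb E S_T$ that is uniform over horizons and log-concave likelihoods.

The closest cumulative results concern total variation. Mertens and Zamir (1977) found the maximal variation of a bounded martingale. Neyman (2013) proved an entropy bound of order $\sqrt T$ for martingales of probabilities on a countable set, and showed that its order is attained. Our bound for arbitrary likelihoods combines his argument with the multiscale coupling of Dereich, Scheutzow and Schottstedt (2013).

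Our Gaussian bound combines Caffarelli's (2000) contraction theorem with a known stability inequality for Lipschitz Brenier maps (Gigli, 2011; Manole et al., 2024). Its potential, the maximal covariance with a Gaussian, appears in other martingale variation problems (De Meyer, 2010; Gensbittel, 2015). Our heat flow inequality is a nonlinear counterpart of the approach of Klartag and Putterman (2023) and Klartag and Lehec (2022), in which Gaussian convolution controls spectral measures and $H^{-1}$ norms. Its proof uses displacement convexity (McCann, 1997), as in transport proofs of Talagrand's (1996) inequality.

## 3 The Path Variation on Euclidean Space $\mathbb R^d$

In this section, we fix the model and recall the Euclidean fact that we will extend to distributions.

### 3.1 Preliminaries

The parameter $w\in\mathbb R^d$ has prior $p_0$ with mean $m_0$ and covariance $\Sigma$. Put
$$v=\operatorname{tr}\Sigma>0,\qquad u=(\mathbb E|w-m_0|^4)^{1/2}\ge v.$$
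If $p_0$ is log-concave, Borell's lemma gives $u\le Cv$.

The observations $\xi_1,\xi_2,\dots$ are arbitrary random variables defined jointly with $w$. Each may be a batch of any size and may include an adaptively chosen design. Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, and let $p_t$ be the conditional law of $w$ given $\mathcal F_t$, with mean $m_t$. Expectations are over both $w$ and the data. Our targets are these exact posteriors, without the reweighting of the prior used in OPVI.

By Cauchy–Schwarz,
$$\mathbb E V_T\le\sqrt{T\,\mathbb E S_T}.\tag{1}$$
We write $h$ for differential entropy and $\mu^s=\mu*N(0,sI)$. The letters $c,C$ denote positive universal constants.

### 3.2 Variation of the Posterior Mean

The increments $b_t=m_t-m_{t-1}$ are orthogonal in $L^2$, so
$$\sum_{t=1}^T\mathbb E|b_t|^2=v-\mathbb E|w-m_T|^2\le v.\tag{2}$$
Every movement of the mean is paid for by a reduction in variance.

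**Remark:** This argument does not transfer to $W_2$. The posterior is a martingale under mixing, while $W_2$ measures displacement. Moving mass $\varepsilon$ across a gap of unit length costs $W_2^2=\varepsilon$, whereas orthogonality controls only $\varepsilon^2$.

## 4 The Path Variation on Wasserstein Space $\mathcal P_2(\mathbb R^d)$

We consider two levels of convexity.

**Assumption 1.** (Strong log-concavity) There is a fixed positive definite matrix $\Gamma$ such that, almost surely, every $p_t$, $t\ge0$, has a log-concave density relative to $\gamma=N(0,\Gamma)$.

**Assumption 2.** (Log-concavity) Almost surely, every $p_t$, $t\ge0$, is log-concave.

Suppose the likelihoods are log-concave in $w$, as in linear, logistic, probit and Poisson regression. Then a Gaussian prior gives Assumption 1 with $\Gamma=\Sigma$, and any log-concave prior gives Assumption 2.

### 4.1 A Dimension-free Budget for Gaussian Priors

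Let $M_t$ be the Brenier map from $\gamma$ to $p_t$, that is, the gradient of a convex function that pushes $\gamma$ to $p_t$. Draw $z\sim\gamma$ once, independently of everything else, and put $x_t=M_t(z)$. Given the data, the particle $x_t$ has law $p_t$.

**Theorem 3.** (Budget under strong log-concavity) *Under Assumption 1,*
$$\mathbb E S_\infty\le\sum_{t=1}^\infty\mathbb E|x_t-x_{t-1}|^2\le2\sqrt{v\operatorname{tr}\Gamma}.$$
*In particular, a Gaussian prior with log-concave likelihoods satisfies $\mathbb E S_\infty\le2v$ and $\mathbb E V_T\le\sqrt{2vT}$. For every Gaussian prior, the constant 2 in the first of these bounds and the order of the second are optimal.*

*Proof.* See Appendix A, and Section 5.1 for optimality. ∎

Thus the budget for moving the entire posterior is just twice the budget (2) for moving its mean.

### 4.2 General Log-concave Priors

A log-concave measure need not be a Lipschitz image of a Gaussian, and it need not satisfy Talagrand's inequality. The following substitute holds for every log-concave measure.

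**Lemma 4.** (Transport inequality along the heat flow) *Let $p$ be log-concave and let $q\in\mathcal P_2(\mathbb R^d)$. For every $L>0$,*
$$W_2^2(p,q)\le36\int_0^L\mathrm{KL}(q^s\|p^s)\,ds+3W_2^2(p^L,q^L).\tag{3}$$
*If $p$ and $q$ have the same mean, then*
$$W_2^2(p,q)\le36\int_0^\infty\mathrm{KL}(q^s\|p^s)\,ds.\tag{4}$$

*Proof.* See Appendix B. ∎

The lemma is useful because the data carry only a bounded amount of information about a noisy copy of $w$, however much they carry about $w$ itself.

**Theorem 5.** (Budget under log-concavity) *Let $\lambda_i$ be the nonzero eigenvalues of $\Sigma$, and let $H=\sum_i(\lambda_i/v)\log(v/\lambda_i)\le\log d$. Under Assumption 2,*
$$\mathbb E S_\infty\le(18H+C)\,v.$$

*Proof.* See Appendix C. ∎

The dimension enters only through the effective rank $e^H$. Since $V_T\le V_n+\sqrt{T(S_\infty-S_n)}$ for $T\ge n$, every fixed model satisfying Assumption 2 also has $V_T=o(\sqrt T)$ almost surely.

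### 4.3 Arbitrary Likelihoods

Without convexity the path variation is still sublinear, but its exponent changes.

**Theorem 6.** (Budget without convexity) *For every prior with $u<\infty$ and arbitrary observations,*
$$\mathbb E S_T\le31u\sqrt{dT},\qquad\mathbb E V_T\le6\sqrt u\,d^{1/4}T^{3/4}.$$
*Conversely, let $p_0=N(0,I_d)$ and $T\ge\max(d,2)$. There are observations, i.i.d. given $w$, for which both inequalities are reversed up to universal constants.*

*Proof.* See Appendix D. ∎

The upper bound applies, for instance, to any Bayesian neural network with a Gaussian prior on its weights.

### 4.4 Dynamic Regret without a Variation Assumption

To illustrate the use of these budgets, start from $q_0=p_0$ and take one implicit Wasserstein gradient step after each batch:
$$q_t=\arg\min_q\Big\{\mathrm{KL}(q\|p_t)+\frac1{2\alpha}W_2^2(q,q_{t-1})\Big\}.$$
This is an idealized update, with no kernel smoothing or gradient error. Let $\mathcal R(T)=\sum_{t\le T}\mathrm{KL}(q_t\|p_t)$ be the regret measured after each update.

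**Corollary 7.** (Regret bound) *Under Assumption 1, with $\kappa=1/\|\Gamma\|_{\rm op}$,*
$$\mathbb E\mathcal R(T)\le\frac{1+\alpha\kappa}{\alpha^2\kappa}\sqrt{v\operatorname{tr}\Gamma}\qquad\text{for all }T.$$
*If instead all $p_t$ have log-concave densities on a fixed convex set of diameter $R$, then $\mathbb E\mathcal R(T)\le CR^2\alpha^{-1}\sqrt{T\log(ed)}$.*

*Proof.* See Appendix E. ∎

## 5 Examples

In this section, we test the limits of the theorems on three explicit models.

### 5.1 Gaussian Observations

Let $p_0=N(m_0,\Sigma)$ and $\xi_t=w+\sqrt\tau\,\Sigma^{1/2}g_t$, with independent standard Gaussians $g_t$. The covariance of $p_t$ is $\frac{\tau}{\tau+t}\Sigma$. As in Helin et al. (2025),
$$\mathbb E W_2^2(p_0,p_1)=2v\Big(1-\sqrt{\tau/(\tau+1)}\Big),$$
which tends to $2v$ as $\tau\to0$.

If instead $\tau=T$, then $\mathbb E|b_t|^2\ge v/(4T)$ for $t\le T$. Each $b_t$ is a centered Gaussian, so $\mathbb E|b_t|^4\le3(\mathbb E|b_t|^2)^2$, and Hölder's inequality gives $(\mathbb E|b_t|)^2\ge\mathbb E|b_t|^2/3$. Hence $\mathbb E V_T\ge\sum_t\mathbb E|b_t|\ge\sqrt{vT/12}$.

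### 5.2 Nearly Log-concave Posteriors

Let $d=4^n$ and $p_0=N(0,I_d)$. First observe $|w|$, and put $E_1=\mathbb R^d$. For $2\le t\le n+1$, observe a uniformly random subspace $E_t\subset E_{t-1}$ that contains $w$ and has half the dimension of $E_{t-1}$. By rotation invariance, $p_t$ is uniform on the sphere of radius $|w|$ in $E_t$. Therefore
$$W_2^2(p_{t-1},p_t)\ge\int\operatorname{dist}(x,E_t)^2\,dp_{t-1}=|w|^2/2\qquad(t\ge2),$$
and $\mathbb E S_{n+1}\ge\frac14v\log_2d$.

Radial transport from this sphere to the uniform law on its ball in $E_t$ costs at most $2|w|^2/(\dim E_t)^2$. These costs have total expectation at most $8/3$. So the order $v\log d$ in Theorem 5 is reached by posteriors whose total squared distance from log-concave measures is bounded.

### 5.3 An Exceptional Parameter

Let $w=(x,y)\sim N(0,I_2)$. Observe whether $x\le1$, whether $x\ge-1$, and whether $y\ge0$. For $t\ge4$, observe whether $y\le3^{-t}(2+(-1)^tx)$. Every likelihood is the indicator of a half-plane, so Theorem 3 applies.

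If $w=0$, every answer is yes. The $x$-marginal of $p_t$ then converges, along even and odd $t$, to the two distinct densities proportional to $(2\pm x)e^{-x^2/2}$ on $[-1,1]$. Hence $V_T$ grows linearly. The conclusion $S_\infty<\infty$ holds for almost every parameter, but it can fail at a particular one.

## 6 Conclusion

In this paper, we showed that the variation budget of online Bayesian sampling follows from Bayes' rule when the model is well specified. Log-concavity separates the rate $\sqrt T$ from the rate $T^{3/4}$, and for Gaussian priors the optimal budget for squared movement is exactly twice the prior variance. We have not determined whether the logarithm in Theorem 5 is needed for exactly log-concave posteriors.

## References

- Ambrosio, Gigli, Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser.
- Burkholder (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque.*
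- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- De Meyer (2010). Price dynamics on a stock market with asymmetric information. *Games Econ. Behav.*
- Dereich, Scheutzow, Schottstedt (2013). Constructive quantization: approximation by empirical measures. *Ann. IHP Probab. Stat.*
- Dolera, Mainini (2020). Lipschitz continuity of probability kernels in the optimal transport framework. arXiv:2010.08380.
- Gensbittel (2015). Extensions of the Cav(u) theorem for repeated games with incomplete information on one side. *Math. Oper. Res.*
- Gigli (2011). On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.*
- Helin, Marzouk, Rojo-Garcia (2025). Bayesian optimal experimental design with Wasserstein information criteria. arXiv:2504.10092.
- Klartag, Lehec (2022). Bourgain's slicing problem and KLS isoperimetry up to polylog. arXiv:2203.15551.
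- Klartag, Putterman (2023). Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse.*
- Lee, Mangoubi, Vishnoi (2019). Online sampling from log-concave distributions. *NeurIPS.*
- Manole, Balakrishnan, Niles-Weed, Wasserman (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.*
- McCann (1997). A convexity principle for interacting gases. *Adv. Math.*
- Mertens, Zamir (1977). The maximal variation of a bounded martingale. *Israel J. Math.*
- Narayanan, Rakhlin (2017). Efficient sampling from time-varying log-concave distributions. *JMLR.*
- Neyman (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.*
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA.*
- *The Sequential Nature of Science: Quantifying Learning from a Sequence of Studies* (2025). arXiv:2511.14996.
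- Yang, Liu, Zhang (2023). Particle-based online Bayesian sampling. arXiv:2302.14796.
- Zhang, Yang, Yi, Jin, Zhou (2017). Improved dynamic regret for non-degenerate functions. *NeurIPS.*
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML.*

## A Proof of Theorem 3

Caffarelli's theorem states that the Brenier map from a nondegenerate Gaussian $\gamma$ to a probability measure $e^{-F}\gamma$, with $F$ convex, is 1-Lipschitz. By approximation, $F$ may take the value $+\infty$.

Thus $M_t=\nabla\psi_t$ is 1-Lipschitz, where $\psi_t$ is convex and normalized by $\psi_t(0)=0$. Brenier maps depend continuously on their targets, so these objects are measurable in the data. Let $\phi_t\ge0$ be the Legendre transform of $\psi_t$, and define the potential
$$\Phi_t=\int\langle z,M_t(z)\rangle\,d\gamma(z).$$
Monotonicity gives $\Phi_t=\int\langle z,M_t(z)-M_t(0)\rangle\,d\gamma\ge0$. Cauchy–Schwarz gives
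$$\Phi_0=\int\langle z,M_0(z)-m_0\rangle\,d\gamma\le\sqrt{v\operatorname{tr}\Gamma}.$$

For any $x,z$, put $y=x-M_t(z)$. Since $\nabla\psi_t$ is 1-Lipschitz,
$$\phi_t(x)\ge\langle x,z+y\rangle-\psi_t(z+y)\ge\langle x,z\rangle-\psi_t(z)+\tfrac12|x-M_t(z)|^2,$$
with equality when $x=M_t(z)$. Take $x=M_{t+1}(z)$, subtract the equality case, and integrate over $\gamma$:
$$\tfrac12\int|M_{t+1}-M_t|^2\,d\gamma\le\Phi_t-\Phi_{t+1}+\int\phi_t\,dp_{t+1}-\int\phi_t\,dp_t.$$

The function $\phi_t$ is nonnegative and $\mathcal F_t$-measurable, so
$$\mathbb E\Big[\int\phi_t\,dp_{t+1}\,\Big|\,\mathcal F_t\Big]=\int\phi_t\,dp_t=\Phi_t-\int\psi_t\,d\gamma<\infty.$$
The last two terms therefore cancel in conditional expectation, and
$$\mathbb E|x_{t+1}-x_t|^2\le2(\mathbb E\Phi_t-\mathbb E\Phi_{t+1}).$$
The sum over $t$ is at most $2\Phi_0$. Given the data, $(x_t,x_{t+1})$ is a coupling of $p_t$ and $p_{t+1}$, which gives the bound on $S_\infty$. ∎

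## B Proof of Lemma 4

We first compare three noise levels, and then integrate over all scales.

**Lemma 8.** *Let $\mu=p^s$ and $\nu=q^s$, with $p,q$ as in Lemma 4 and $s>0$. For every $r>0$,*
$$W_2^2(\mu,\nu)+W_2^2(\mu^{4r},\nu^{4r})\le2W_2^2(\mu^r,\nu^r)+4r\,\mathrm{KL}(\nu\|\mu).$$

*Proof.* Write $\mu=e^{-U}$. The function $U$ is convex by Prékopa's theorem, is bounded below, and grows at most quadratically.

Let $P$ be the law of $(Y,Z)=(X+\sqrt rZ,Z)$, where $X\sim\mu$ and $Z\sim N(0,I)$ are independent. Define $Q$, the law of $(Y',Z')$, in the same way from $\nu$. Both laws have bounded densities and finite second moments, hence finite entropies. Moreover $\mathrm{KL}(Q\|P)=\mathrm{KL}(\nu\|\mu)$, and $P=e^{-\Psi}$ with
$$\Psi(y,z)=U(y-\sqrt rz)+|z|^2/2+\text{const}.$$

Couple $Y$ and $Y'$ optimally. Given $(Y,Y')=(y,y')$, couple $P(dz\mid y)$ and $Q(dz\mid y')$ optimally. For $0<\tau<1$, put
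$$Y_\tau=(1-\tau)Y+\tau Y',\qquad Z_\tau=(1-\tau)Z+\tau Z'.$$
An optimal coupling has monotone support, so $Y_\tau$ determines $(Y,Y')$. By McCann's theorem, entropy is concave along optimal interpolations. We apply it to the marginal and to the conditional laws:
$$h(Y_\tau,Z_\tau)=h(Y_\tau)+h(Z_\tau\mid Y,Y')\ge(1-\tau)h(P)+\tau h(Q).$$
Since $\Psi-|z|^2/2$ is convex,
$$\mathbb E\Psi(Y_\tau,Z_\tau)\le(1-\tau)\int\Psi\,dP+\tau\int\Psi\,dQ-\tfrac{\tau(1-\tau)}2\mathbb E|Z-Z'|^2.$$
Subtracting the two displays gives
$$0\le\mathrm{KL}\big(\mathrm{Law}(Y_\tau,Z_\tau)\,\|\,P\big)\le\tau\,\mathrm{KL}(\nu\|\mu)-\tfrac{\tau(1-\tau)}2\mathbb E|Z-Z'|^2.$$
Dividing by $\tau$ and letting $\tau\to0$ shows $\mathbb E|Z-Z'|^2\le2\,\mathrm{KL}(\nu\|\mu)$.

Now $(Y-\sqrt rZ,\,Y'-\sqrt rZ')$ couples $\mu$ and $\nu$, while $(Y+\sqrt rZ,\,Y'+\sqrt rZ')$ couples $\mu^{4r}$ and $\nu^{4r}$. By the parallelogram identity, their costs add up to $2\mathbb E|Y-Y'|^2+2r\,\mathbb E|Z-Z'|^2$. ∎

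To prove (3), put $F(s)=W_2^2(p^s,q^s)$. This function is nonincreasing and is continuous at $0$. Lemma 8 with $r=6s$ gives
$$F(s)-2F(7s)+F(25s)\le24s\,\mathrm{KL}(q^s\|p^s).$$
Integrate against $ds/s$ over $[\varepsilon,L]$. The left side becomes
$$\Big(\int_\varepsilon^{7\varepsilon}-\int_{7\varepsilon}^{25\varepsilon}-\int_L^{7L}+\int_{7L}^{25L}\Big)F(s)\,\frac{ds}s.$$
Letting $\varepsilon\to0$ and dropping the last integral, we obtain
$$F(0)\log\tfrac{49}{25}\le24\int_0^L\mathrm{KL}(q^s\|p^s)\,ds+F(L)\log7.$$
Since $\log\frac{49}{25}>\frac23$ and $\log7<2$, this proves (3).

For (4), translate the common mean to $0$. It suffices to show that $W_2(\mu^L,N(0,LI))\to0$ as $L\to\infty$ for every centered $\mu\in\mathcal P_2$. Suppose first that $\mu$ has compact support, and let $X,X'\sim\mu$ be independent. Talagrand's inequality and $\mathrm{KL}\le\chi^2$ give
$$W_2^2(\mu^L,N(0,LI))\le2L\,\mathrm{KL}\big(\mu^L\|N(0,LI)\big)\le2L\big(\mathbb Ee^{\langle X,X'\rangle/L}-1\big)=O(1/L).$$
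The general case follows by approximation, because convolution contracts $W_2$. ∎

## C Proof of Theorem 5

We use the following inequality here and in Appendix D. For probability measures $\mu,\nu$ and $f\ge0$,
$$\int f\,d|\mu-\nu|\le\Big(2\int f^2\,d(\mu+\nu)\Big)^{1/2}\mathrm{KL}(\mu\|\nu)^{1/2}.\tag{5}$$
It follows by writing $|\mu-\nu|=(\sqrt\mu+\sqrt\nu)\,|\sqrt\mu-\sqrt\nu|$ and using Cauchy–Schwarz together with $\int(\sqrt\mu-\sqrt\nu)^2\le\mathrm{KL}(\mu\|\nu)$.

Assume $m_0=0$. Fix $T$ and append a final observation that reveals $w$, so that $p_{T+1}=\delta_w$. All sums over $t$ below run from $1$ to $T+1$. By (2), $\sum_t\mathbb E|b_t|^2=v$. We apply (3) with $L=v$ to each pair $(p_{t-1},p_t)$ and bound the two terms separately.

**Small noise.** Put $K_t(s)=\mathrm{KL}(p_t^s\|p_{t-1}^s)$. The martingale property gives $\mathbb EK_t(s)=\mathbb Eh(p_{t-1}^s)-\mathbb Eh(p_t^s)$. Gaussians maximize entropy for a given covariance, so
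$$\sum_t\mathbb EK_t(s)=h(p_0^s)-h(N(0,sI))\le\frac12\sum_i\log\Big(1+\frac{\lambda_i}s\Big)\le\frac v{2s}.\tag{6}$$
For $0<\lambda\le v$,
$$\int_0^v\log\Big(1+\frac\lambda s\Big)ds=v\log\Big(1+\frac\lambda v\Big)+\lambda\log\Big(1+\frac v\lambda\Big)\le\lambda\Big(2+\log\frac v\lambda\Big).$$
Hence
$$36\sum_t\mathbb E\int_0^vK_t(s)\,ds\le18(H+2)\,v.\tag{7}$$

**Large noise.** The bound (6) is not integrable at infinity. We show that removing the motion of the mean cancels its leading term. Let $\bar p_t$ be the translate of $p_t$ by $-b_t$. By (4),
$$W_2^2(p_{t-1}^v,p_t^v)=|b_t|^2+W_2^2(p_{t-1}^v,\bar p_t^{\,v})\le|b_t|^2+36\int_v^\infty\mathrm{KL}(\bar p_t^{\,s}\|p_{t-1}^s)\,ds.\tag{8}$$

Fix $s$. Let $Y=w+\sqrt sG$ with an independent standard Gaussian $G$, and put $a_t(y)=\mathbb E[w\mid\mathcal F_t,Y=y]$. For $U=-\log p_{t-1}^s$, the function $|y|^2/(2s)-U(y)$ is a log-Laplace transform up to a constant. It is therefore convex, and its gradient is $a_{t-1}(y)/s$. Consequently
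$$U(y-b_t)-U(y)\le\frac{|b_t|^2}{2s}+\frac{\langle b_t,\,a_{t-1}(y)-y\rangle}s.$$
Integrate against $p_t^s$, using $\int y\,dp_t^s=m_t$ and $\int a_{t-1}\,dp_{t-1}^s=m_{t-1}$. Entropy is translation invariant, so
$$\mathrm{KL}(\bar p_t^{\,s}\|p_{t-1}^s)\le K_t(s)-\frac{|b_t|^2}{2s}+\frac1s\Big\langle b_t,\int a_{t-1}\,d(p_t^s-p_{t-1}^s)\Big\rangle.\tag{9}$$
By (6), the expected sum over $t$ of $K_t(s)-|b_t|^2/(2s)$ is nonpositive.

For the last term, set $A=\max_t|a_t(Y)|$ and $N=\max_t\mathbb E[A^2\mid\mathcal F_t]$, with maxima over $0\le t\le T+1$. The process $a_t(Y)$ is a martingale for the filtration $\mathcal F_t\vee\sigma(Y)$. Two applications of Doob's inequality give
$$\|N\|_2\le2\|A\|_4^2\le2(4/3)^2u\le4u.$$
Burkholder's square function inequality for Hilbert space martingales, whose constant in $L^4$ is $3$, gives $\|\sum_t|b_t|^2\|_2\le9u$.

For $j\in\{t-1,t\}$ we have $\int|a_{t-1}|^2\,dp_j^s=\mathbb E[|a_{t-1}(Y)|^2\mid\mathcal F_j]\le N$. By (5), the inner product in (9) is at most $2|b_t|\sqrt{NK_t(s)}$. Cauchy–Schwarz and (6) now yield
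$$\sum_t\mathbb E\,\mathrm{KL}(\bar p_t^{\,s}\|p_{t-1}^s)\le\frac2s\Big(\mathbb E\Big[N\sum_t|b_t|^2\Big]\Big)^{1/2}\sqrt{\frac v{2s}}\le9u\sqrt v\,s^{-3/2}.$$
The integral of the right side over $[v,\infty)$ is $18u$. Combining (3), (7) and (8),
$$\mathbb ES_T\le18(H+2)\,v+3(v+648u).$$
Finally, use $u\le Cv$ and let $T\to\infty$. ∎

## D Proof of Theorem 6

**Upper bound.** Assume $m_0=0$ and put $\ell=\sqrt{v/d}$. Let $\mathcal Q_k$, $k\ge0$, be the nested grids of cubes with side $2^{-k}\ell$. These cubes have squared diameter $4^{-k}v$. Put $\rho_A=\sup_{x\in A}|x|$.

Couple two measures $p,q$ by matching as much mass as possible inside the cubes of $\mathcal Q_n$, then inside those of $\mathcal Q_{n-1}$, and so on. After level $k$, the unmatched mass of each measure is $\frac12\sum_{A\in\mathcal Q_k}|p(A)-q(A)|$. Match what remains after level $0$ arbitrarily, using $|x-y|^2\le2|x|^2+2|y|^2$. Letting $n\to\infty$ gives
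$$W_2^2(p,q)\le2\sum_{A\in\mathcal Q_0}\rho_A^2\,|p(A)-q(A)|+\frac v2\sum_{k\ge1}4^{1-k}\sum_{A\in\mathcal Q_k}|p(A)-q(A)|.\tag{10}$$

Let $A_k$ be the cube of $\mathcal Q_k$ that contains $w$, and let $J_k$ be its Shannon entropy. If $\eta$ is independent and uniform on $[0,1)^d$, then $J_0=h(\lfloor w/\ell\rfloor+\eta)$. This vector has second moment at most $4d$, so $J_0\le\frac d2\log(8\pi e)\le3d$. Each cube has $2^d$ children, hence $J_k\le(k+3)d$.

By the chain rule, the expected relative entropies between successive conditional laws of $A_k$ sum to at most $J_k$. Inequality (5) and Cauchy–Schwarz then give, for $f\ge0$,
$$\sum_{t\le T}\mathbb E\sum_{A\in\mathcal Q_k}f(A)\,|p_t(A)-p_{t-1}(A)|\le2\|f(A_k)\|_2\sqrt{(k+3)dT}.$$
Since $\rho_{A_0}\le|w|+\sqrt v$, we have $\|\rho_{A_0}^2\|_2\le4u$. Substituting into (10),
$$\mathbb ES_T\le\Big(16\sqrt3\,u+v\sum_{k\ge1}4^{1-k}\sqrt{k+3}\Big)\sqrt{dT}\le31u\sqrt{dT}.$$
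The bound on $V_T$ follows from (1).

**Lower bound.** The observations will confine $w$ to many well separated points and then shift mass slowly among them.

Let $\mathcal C\subset\mathbb F_2^d$ be a maximal subspace whose nonzero elements have Hamming weight at least $d/4$, and let $k$ be its dimension. By maximality, every vector is at distance less than $d/4$ from $\mathcal C$. Hoeffding's inequality then gives $2^ke^{-d/8}\ge1$, so $k\ge d/8$.

Write $w_i=(-1)^{\sigma_i}|w_i|$. Fix a representative of each coset of $\mathcal C$, and write $\sigma=\bar\sigma+\omega$, where $\bar\sigma$ is the representative and $\omega\in\mathcal C$. Then $\omega$ is uniform and independent of $\zeta=(|w_1|,\dots,|w_d|,\bar\sigma)$.

Put $\delta=\frac1{10}\sqrt{d/T}$. The observation is $\xi_t=(\zeta,\chi_t,\epsilon_t)$, where $\chi_t:\mathcal C\to\{\pm1\}$ is a fresh uniform character and $\epsilon_t$ is a fresh sign with conditional mean $\delta\chi_t(\omega)$. These observations are i.i.d. given $w$. The posteriors $\pi_t$ of $\omega$ are jointly independent of $\zeta$.

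We first show that $\pi_t$ stays spread out. Each observation carries at most $\delta^2$ nats about $\omega$, so $I(\omega;\mathcal F_T)\le d/100$. Suppose some estimator recovered $\omega$ with probability at least $3/4$. Data processing would give
$$I(\omega;\mathcal F_T)\ge\mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(2^{-k})\big)\ge k/8\ge d/64,$$
a contradiction. For the middle inequality, the divergence exceeds $0.13$ when $k=1$, and it is always at least $\frac34k\log2-0.57$. Therefore
$$\mathbb E\sum_{a\in\mathcal C}\pi_t(a)^2\le\mathbb E\max_a\pi_t(a)\le3/4\qquad(t\le T).$$

Next we bound each step from below. Put $\beta=\sum_a\pi_{t-1}(a)\chi_t(a)$. Bayes' rule gives
$$\mathrm{TV}(\pi_{t-1},\pi_t)=\frac{\delta(1-\beta^2)}{2(1+\delta\epsilon_t\beta)}\ge\frac\delta4(1-\beta^2)^2.$$
By Parseval's identity, $\mathbb E\beta^2=\mathbb E\sum_a\pi_{t-1}(a)^2\le3/4$. Hence $\mathbb E\sqrt{\mathrm{TV}(\pi_{t-1},\pi_t)}\ge\sqrt\delta/8$.

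Finally, $\mathbb P(|w_i|<1/16)\le1/16$. By Markov's inequality, with probability at least $1/2$ at most $d/8$ coordinates are this small. This event depends only on $\zeta$. On it, any two distinct points compatible with $\zeta$ have squared distance at least $(d/8)(1/8)^2=d/512$. So, for $t\ge2$,
$$W_2^2(p_{t-1},p_t)\ge\frac d{512}\,\mathrm{TV}(\pi_{t-1},\pi_t)$$
on this event. By independence,
$$\mathbb EV_T\ge\frac{T-1}2\sqrt{\frac d{512}}\;\frac{\sqrt\delta}8\ge c\,d^{3/4}T^{3/4}.$$
Here $u=\sqrt{d^2+2d}$, so this matches the upper bound. The lower bound on $\mathbb ES_T$ follows from (1). ∎

## E Proof of Corollary 7

Put $D_t=W_2(q_t,p_t)$ and $\Delta_t=W_2(p_{t-1},p_t)$, so that $D_0=0$. Take $\kappa=0$ in the second case.

The objective defining $q_t$ is $(\kappa+1/\alpha)$-convex along generalized geodesics based at $q_{t-1}$ (Ambrosio, Gigli and Savaré, 2008, Sections 9.2–9.3). Its value at $p_t$ therefore exceeds its minimum by at least $\frac12(\kappa+1/\alpha)D_t^2$. This gives
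$$2\alpha\,\mathrm{KL}(q_t\|p_t)+(1+\alpha\kappa)D_t^2\le W_2^2(q_{t-1},p_t).$$

In the first case, the right side is at most $(1+\alpha\kappa)D_{t-1}^2+(1+\frac1{\alpha\kappa})\Delta_t^2$. Summing over $t$ gives $2\alpha\mathcal R(T)\le(1+\frac1{\alpha\kappa})S_T$, and Theorem 3 applies.

In the second case, all distances are at most $R$, so the right side is at most $D_{t-1}^2+2R\Delta_t$. Summing gives $\mathcal R(T)\le RV_T/\alpha$. The claim follows from Theorem 5, (1) and $v\le R^2$. ∎
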